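\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\SNR{\mathrm{SNR}}
\def\Pb{\mathbb{P}}
\def\Eb{\mathbb{E}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Nc{\mathcal{N}}
\def\Vc{\mathcal{V}}
\def\Wc{\mathcal{W}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\tmix{t_{\mathrm{mix}}}

\begin{document}

\title{A Margin Against Local Minima Gives Polynomial Mixing at High SNR for Binary Least Squares on Bounded Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the Gibbs sampler for the binary integer least-square problem with uniformly random input and Gaussian noise, when the temperature is kept at the noise level. A local minimum of the noiseless problem is known to make the mixing time diverge with the signal-to-noise ratio (SNR). We prove a quantitative converse. Take any channel matrix of bounded spectral norm with $N$ columns of norm at least one. Suppose that its noiseless problem has no local minimum, with a constant margin, for all but a fraction $o(N^{-2})$ of the inputs. Then, with high probability, the sampler mixes from the worst starting point in time polynomial in $N$, with one polynomial for all $\SNR\ge C\log\log N$. If distinct columns have inner products of magnitude at most $(\log N)^{-3}$, a large constant SNR suffices. For unit columns, the margin condition holds when the smallest eigenvalue of the Gram matrix is at least $\frac12+\epsilon$. The constant $\frac12$ is sharp: for every smaller constant, some bounded channels have mixing time $e^{\Omega(N\cdot\SNR)}$ at all large SNR.
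\end{abstract}

\section{Introduction}
\label{sec:intro}

Maximum likelihood (ML) detection in a multiple-input multiple-output (MIMO) system is an integer least-square (LS) problem. The Gibbs sampler attacks it by resampling one symbol at a time. When its temperature equals the noise level, its stationary distribution is the posterior, so it also supplies the soft outputs that a channel decoder needs. However, it is observed to stall at high SNR \cite{FZS}.

Xu, Dimakis and Hassibi \cite{XDH} related this to the structure of the lattice. They showed that orthogonal columns give mixing time $O(N\log N)$ at every SNR, while a local minimum makes the mixing time diverge as the SNR grows. For other problems without local minima, they bounded the relaxation time of a fixed instance in the limit of zero temperature. That limit does not tell us how the mixing time depends on the dimension $N$ at a given SNR, and polynomial mixing in $N$ was left open in \cite{HHDAX}. The difficulty is that, for $\SNR\ll\log N$, many symbols are uncertain, and the noise can create local minima of its own.

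The posterior is an Ising model, and rapid mixing of such models is known under several conditions. The spectral condition of \cite{BB,EKZ} applies when the SNR times the spectral width of the Gram matrix is less than one. Strong random fields are treated in \cite{EEGP} for graphs of bounded degree. The results closest to ours are those of Bandeira, El Alaoui and R\"odder \cite{BER} and of Paliy and Sohn \cite{PS}. They allow low temperature in a strong field, and \cite{PS} obtains $O(N\log N)$ mixing. Both require \emph{every} principal submatrix of the interaction up to a prescribed size to be small, and at a fixed temperature this size is linear in $N$. For i.i.d.\ channels, Sun \cite{Sun} showed that local search has unit asymptotic efficiency at loads below $0.139$. Papailiopoulos \cite{Pap} gave a polynomial-time detector for the square Gaussian channel at the first-order exact recovery threshold $2\log N$.

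In this paper, we show that the criterion suggested by \cite{XDH} does control the dependence on $N$, once it is given a margin. The channel may be any matrix of bounded norm with columns of norm at least one. If its \emph{noiseless} problem has no local minimum, with a constant margin and for nearly all inputs, then with high probability the mixing time is at most one fixed polynomial in $N$. This holds at every SNR above $C\log\log N$, and above a constant for incoherent channels. These ranges extend far below the exact recovery threshold. No assumption on submatrices, no annealing and no warm start is needed. Within this class of channels, we deduce a sharp eigenvalue condition for polynomial mixing.

Our proof compares two samples through the set on which they disagree. This is the classical method of duplicate variables \cite{Leb}, which is used for covariance bounds in \cite{PS} and for weak Poincar\'e inequalities in \cite{GS}. The idea of studying a distribution that the chain is slow to leave appears in \cite{LMRRW}. The new step is to control the disagreement set when one sample is confined to an arbitrary bottleneck, which may have exponentially small probability.

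Sections \ref{sec:model} and \ref{sec:gibbs} set up the model and the sampler. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:absence} verifies its hypothesis for several classes of channels. Section \ref{sec:slow} shows that the eigenvalue condition is sharp. Section \ref{sec:temp} gives the consequences for detection, and Section \ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

Write $\beta=\SNR$. The receiver knows an $M\times N$ matrix $H$ and observes
\begin{equation}
y=\sqrt{\beta}\,Hx^*+v ,
\end{equation}
where $x^*$ is uniform on $\{\pm1\}^N$ and $v\sim\Nc(0,I_M)$ is independent of $x^*$. The factor $1/\sqrt N$ of \cite{XDH} is absorbed into $H$. ML detection minimizes $\|y-\sqrt\beta Hx\|^2$ over $x\in\{\pm1\}^N$.

Unless stated otherwise, $H$ is deterministic. We assume that its Gram matrix $G=H^TH$ satisfies
\begin{equation}
\label{eq:bounded}
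G_{jj}\ge1\ \text{ for all } j,\qquad \|G\|\le L ,
\end{equation}
where $\|\cdot\|$ is the spectral norm. We call $H$ \emph{incoherent} if $|G_{ij}|\le(\log N)^{-3}$ for all $i\ne j$.

We write $x^j$ for $x$ with its $j$-th symbol flipped, $d(x,z)$ for the Hamming distance, and $t_\pm=\max(\pm t,0)$. For an index set $R$, $u_R$ is the restriction of $u$ to $R$, padded with zeros when necessary, and $G_{RR}$ is the principal submatrix on $R$.

\section{Gibbs Sampling and Mixing Time}
\label{sec:gibbs}

We keep the temperature $\alpha$ of \cite{XDH} at the noise level $\alpha=1$. The stationary distribution is then the posterior
\begin{equation*}
\pi(x)\propto e^{-\frac12\|y-\sqrt\beta Hx\|^2}.
\end{equation*}
In each step, the sampler picks a uniform index and redraws that symbol from its conditional distribution under $\pi$. The mixing time $\tmix$ is the first time at which the chain is within total variation distance $\frac14$ of $\pi$ from every starting point. It is a function of $y$.

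Define
\begin{align*}
\xi(x)&=\beta^{-1/2}H^T(y-\sqrt\beta Hx),\\
s_j(x)&=G_{jj}+x_j\xi_j(x).
\end{align*}
Then $\xi(x^*)\sim\Nc(0,G/\beta)$, and
\begin{equation}
\label{eq:flip}
\frac{\pi(x^j)}{\pi(x)}=e^{-2\beta s_j(x)},\quad \xi(x)=\xi(z)-G(x-z).
\end{equation}
Thus flipping symbol $j$ lowers the objective exactly when $s_j(x)<0$.

For a distribution $\rho$ on a hypercube, let
\begin{equation*}
\Ec_\rho(g)=\sum_{\{u,u'\}}\min\{\rho(u),\rho(u')\}\,(g(u)-g(u'))^2,
\end{equation*}
where the sum is over the edges. This form is concave in $\rho$. Suppose that $\Ec_\pi(1_\Ac)\ge\phi\,\pi(\Ac)$ whenever $\pi(\Ac)\le\frac12$. Then the bottleneck ratio of the sampler is at least $\phi/(2N)$. Its eigenvalues are nonnegative, so Cheeger's inequality gives \cite{LPW}
\begin{equation}
\label{eq:cheeger}
\tmix\le\left\lceil 8N^2\phi^{-2}\log(4/\pi_{\min})\right\rceil .
\end{equation}

We will also use the event
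\begin{equation}
\label{eq:crude}
\|H^Tv\|_\infty\le\sqrt N,
\end{equation}
which fails with probability at most $2Ne^{-N/(2L)}$. On this event, $|s_j(x)|\le L+\sqrt{N/\beta}+2L\sqrt N$ for all $x$ and $j$. For large $N$, it follows that $|s_j(x)|\le N$ if $\beta\ge1$, and that $\log(4/\pi_{\min})\le N^2$ if $\beta=O(\log N)$.

\section{Mixing Time without Local Minima}
\label{sec:main}

If $z$ is transmitted and there is no noise, then $s_j(x)$ becomes
\begin{equation*}
s^z_j(x)=G_{jj}-x_j\big(G(x-z)\big)_j .
\end{equation*}

\begin{definition}
The \emph{margin} of $H$ at $z\in\{\pm1\}^N$ is
\begin{equation*}
\gamma(z)=\min_{x\ne z}\ \frac{1}{d(x,z)}\sum_{j=1}^N s_j^z(x)_- .
\end{equation*}
\end{definition}

The margin is positive exactly when every $x\neq z$ has a strictly better neighbor in the noiseless problem. A constant margin means that the improvements offered by single flips add up to a constant times the number of errors. The margin depends on neither the noise nor the SNR.

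\begin{theorem}
\label{thm:main}
Let $0<\epsilon\le1$ and $L\ge1$, and let $K$ be a positive integer. There are constants $C_0=C_0(\epsilon,L)$ and $C=C(\epsilon,L,K)$ such that the following holds for $N\ge N_0(\epsilon,L,K)$. Suppose that $H$ satisfies \eqref{eq:bounded}, and that either
\begin{itemize}
\item[(a)] $\SNR\ge C_0\log\log N$, or
\item[(b)] $H$ is incoherent and $\SNR\ge C_0$.
\end{itemize}
Then
\begin{equation*}
\Pb(\tmix>N^C)\le N^{-K}+N^2\,\Pb(\gamma(x^*)<\epsilon).
\end{equation*}
\end{theorem}

The proof takes up the rest of this section. Given a bottleneck, we draw one sample on each side of it. If they disagree on a well-behaved set, we can exchange them one symbol at a time, which carries both across the bottleneck. Otherwise their disagreement contains a part with a short description. The noise is negligible on all such parts, so the margin gives one sample many downhill moves. This is impossible for a distribution that is nearly stationary.

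We first fix a sufficiently small $\eta=\eta(\epsilon,L)>0$, and put
\begin{equation*}
a=\frac{\eta^2}{80L^3},\qquad p=e^{-a\beta},\qquad C_1=\frac{2L(K+2)}{\eta^2}.
\end{equation*}
We then take $C_0$ large in terms of $\eta$ and $L$, and finally take $N$ large. Constants in $O_L(\cdot)$ depend only on $L$.

\subsection{Very High SNR}

\begin{lemma}
\label{lem:high}
If $\beta\ge C_1\log N$, then $\tmix=O(N\log N)$ uniformly in $\beta$, except with probability $N^{-K}+\Pb(\gamma(x^*)<\epsilon)$.
\end{lemma}

\begin{proof}
Outside an event of this probability, $\gamma(x^*)\ge\epsilon$ and $\|\xi(x^*)\|_\infty\le\eta$. Let $V(x)=\frac12(x-x^*)^TG(x-x^*)$. Fix $x$ at distance $d\ge1$ from $x^*$, and write $s_j^0=s_j^{x^*}(x)$. Then $V(x^j)-V(x)=2s_j^0$ and $|s_j(x)-s_j^0|\le\eta$. The expected change of $V$ in one step is
\begin{equation*}
\frac1N\sum_j\frac{2s_j^0}{1+e^{2\beta s_j(x)}} .
\end{equation*}
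A term with $s_j^0\le2\eta$ is at most $-(s_j^0)_-+4\eta$. Such an index has $|(G(x-x^*))_j|\ge\frac12$, so there are at most $16L^2d$ of them. Every other term is at most $2s_j^0e^{-\beta s_j^0}\le\eta/N$. The expected change is therefore at most
\begin{equation*}
\frac{-\epsilon d+64\eta L^2d+\eta}{N}\le-\frac{\epsilon d}{2N}\le-\frac{\epsilon V(x)}{4LN}.
\end{equation*}
Since $V\ge0$, this also shows that $V(x)\ge\epsilon/(2N)$ for $x\ne x^*$. As $V\le2LN$, the chain avoids $x^*$ for $t$ steps with probability at most $(4LN^2/\epsilon)e^{-\epsilon t/(4LN)}$. It leaves $x^*$ with probability at most $e^{-\beta}\le N^{-2}$ per step. So at some time $t=O(N\log N)$ it is at $x^*$ with probability at least $\frac78$ from every start, and $\tmix\le t$.
\end{proof}

For the rest of this section, we assume $\beta\le C_1\log N$, together with (a) or (b).

\subsection{Good Sets}

For an index set $R$ and $b\in\mathbb{R}^R$, define
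\begin{equation*}
\rho_{R,b}(u)\propto e^{-\beta u^TG_{RR}u+b^Tu},\qquad u\in\{\pm1\}^R .
\end{equation*}
The next lemma is a block version of the arguments in \cite{BB,EKZ}. It holds for every $\beta>0$.

\begin{lemma}
\label{lem:block}
Suppose that $G_{RR}=B+A$, where $B$ is symmetric and block diagonal with blocks of size at most $k$, $\|B\|\le2L$, and $\|A\|\le1/(16\beta k)$. Then, for every $b$, the distribution $\rho=\rho_{R,b}$ satisfies $\Cov_\rho(u)\preceq2kI$ and
\begin{equation*}
\Var_\rho(g)\le2e^{4\beta Lk}\,\Ec_\rho(g)\quad\text{for all } g .
\end{equation*}
\end{lemma}

\begin{proof}
Let $F=(2\beta(\|A\|I-A))^{1/2}$, so that $\|F\|^2\le1/(4k)$. Draw $u\sim\rho$, and let $\omega$ be $Fu$ plus an independent standard Gaussian vector. Given $\omega$, the distribution of $u$ is
\begin{equation*}
\rho_\omega(u)\propto e^{-\beta u^TBu+(b+F\omega)^Tu}.
\end{equation*}
This is a product over the blocks, so its covariance is at most $kI$. The negative log-density of $\omega$ has Hessian $I-F\Cov_{\rho_\omega}(u)F\succeq\frac34I$. The Brascamp--Lieb inequality \cite{BL}, followed by Cauchy--Schwarz, gives
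\begin{align*}
\Var(\Eb_{\rho_\omega}g)&\le\tfrac43\Eb\|F\Cov_{\rho_\omega}(u,g)\|^2\\
&\le\tfrac13\Eb\Var_{\rho_\omega}(g).
\end{align*}
Hence $\Var_\rho(g)\le\frac43\Eb\Var_{\rho_\omega}(g)$. Taking $g$ linear proves the covariance bound.

A product distribution on bits satisfies $\Var\le\Ec$. On each block, $\rho_\omega$ is such a distribution reweighted by a factor whose logarithm varies by at most $4\beta Lk$. Comparing on each block and tensorizing gives $\Var_{\rho_\omega}\le e^{4\beta Lk}\Ec_{\rho_\omega}$. Finally, $\Eb\,\Ec_{\rho_\omega}\le\Ec_\rho$ by concavity.
\end{proof}

We will show that every set to which Lemma \ref{lem:block} does not apply contains a member of a fixed small family. We need two known results. A random set \emph{of density} $\delta$ contains each index independently with probability $\delta$. A family of sets is \emph{$p$-small} if there is a family $\Wc$ with $\sum_{W\in\Wc}p^{|W|}\le\frac12$ such that each set in the first family contains a member of $\Wc$.

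\begin{theorem}[Bourgain and Tzafriri \cite{BT}, Tropp \cite{Tropp}]
\label{thm:BT}
There are absolute constants $\delta_0\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$, and let $A$ be an $n\times n$ matrix with $|A_{ij}|\le\|A\|(\log n)^{-3/2}$ for all $i,j$. If $X$ has density $\delta_0$, then $\|A_{XX}\|\le\|A\|/2$ with probability at least $1-n^{-2}$.
\end{theorem}

This is Theorem 5 of \cite{Tropp} with its parameters $\gamma=\frac12$ and $\varepsilon=\frac16$, followed by Markov's inequality. The second result follows from Theorem 1.4 of \cite{Pham}.

\begin{theorem}[Pham \cite{Pham}]
\label{thm:pham}
There is an absolute constant $c_1$ with the following property. Let $\Bc$ be a family of subsets of a finite set that is not $p$-small. For each $R\in\Bc$, let $\nu_R$ be a probability distribution on $R$. Let $s$ be a positive integer, and let $X$ have density $c_1sp\le1$. Then, with probability at least $\frac13$, some $R\in\Bc$ has $\nu_R(X)\ge1-2^{-s}$.
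\end{theorem}

\begin{lemma}
\label{lem:good}
There are a constant $C_2=C_2(\epsilon,L,K)$, an integer $k\ge1$ with $\beta k\le p^{-1/4}$, and a family $\Wc_0$ of nonempty sets with
\begin{equation*}
\sum_{W\in\Wc_0}p^{|W|}\le N^{-K-3},
\end{equation*}
such that the following holds. If $R$ contains no member of $\Wc_0$, then every $\rho=\rho_{R,b}$ satisfies
\begin{equation}
\label{eq:good}
\Cov_\rho(u)\preceq2kI,\qquad \Var_\rho\le N^{C_2}\Ec_\rho .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=(\log N)^{-3}$ and write $G=B+A$, where $A$ consists of the off-diagonal entries of magnitude at most $\tau$. Each row of $G$ has squared norm at most $L^2$. So the graph of the off-diagonal entries of $B$ has degree at most $\Delta=L^2/\tau^2$, and $\|A\|\le\|G\|+\|B\|\le3L^2/\tau$.

If $H$ is incoherent, then $B$ is diagonal and $\|A\|\le L$, and we take $k=1$. Otherwise (a) holds. In that case we take $k=\lceil2(K+5)\log N/(a\beta)\rceil$, and put into $\Wc_0$ all connected $k$-element sets of this graph. Their total weight is at most
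\begin{equation*}
N(e\Delta p)^k\le Np^{k/2}\le N^{-K-4}.
\end{equation*}
In both cases, $\beta k=O(\log N)$ and $\beta k\le p^{-1/4}$.

Let $t=1/(16\beta k)$ and $\Bc=\{R:\|A_{RR}\|>t\}$. We have $\|A\|\le\Lambda t$, where $\Lambda=16L\beta$ in the incoherent case and $\Lambda=(\log N)^5$ otherwise. Let $s=\lceil2\log_2(4\Lambda)\rceil$. For large $C_0$, $p$ is smaller than any prescribed negative power of $\Lambda$, so we may assume $c_1sp\le\delta_0^s$.

Let $\bar A$ be the direct sum of $N^{K+4}$ copies of $A$, and let $n=N^{K+5}$. Let $\bar\Bc$ consist of all the copies of the members of $\Bc$. Note that $\tau\le(t/2)(\log n)^{-3/2}$. Thus Theorem \ref{thm:BT} applies to every restriction of $\bar A$, padded with zeros, whose norm exceeds $t/2$. Applying it up to $s$ times, we find that a set $X$ of density at most $\delta_0^s$ satisfies
\begin{equation}
\label{eq:pave}
\Pb(\|\bar A_{XX}\|>t/2)\le s/n^2 .
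\end{equation}

Suppose that $\bar\Bc$ is not $p$-small. For each $R\in\bar\Bc$, choose a unit vector $f$ supported on $R$ with $|f^T\bar Af|>t$, and set $\nu_R(j)=f_j^2$. By Theorem \ref{thm:pham}, with probability at least $\frac13$ one of these vectors has $\|f-f_X\|\le1/(4\Lambda)$. Then $|f_X^T\bar Af_X|>t-2\Lambda t/(4\Lambda)=t/2$, which contradicts \eqref{eq:pave}.

So $\bar\Bc$ is $p$-small. The members of its cover are nonempty, and those lying inside one copy cover that copy of $\Bc$. For some copy, their total weight is at most $N^{-K-4}$. We add these sets to $\Wc_0$.

If $R$ contains no member of $\Wc_0$, then $\|A_{RR}\|\le t$. Also, $B_{RR}$ has blocks of size at most $k$ and norm at most $L+t\le2L$. Lemma \ref{lem:block} and $\beta k=O(\log N)$ give \eqref{eq:good}.
\end{proof}

\subsection{Structured Sets}

We now define the sets with short descriptions. They depend on $H$ and $\beta$, but not on $y$. For a vector $w$, let
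\begin{equation*}
\Gamma(w)=\{j:|(Gw)_j|\ge\tfrac12\}.
\end{equation*}
If $w\in\{0,\pm1\}^N$ is supported in $S$, then $|S\cup\Gamma(w)|\le5L^2|S|$. Let $\Vc(S)$ be the set of all $f\in\{0,\pm1,\pm2\}^N$ that are supported in $S\cup\Gamma(w)$ for some such $w$. Then
\begin{equation}
\label{eq:V}
|\Vc(S)|\le e^{10L^2|S|},\qquad \max_{f\in\Vc(S)}\|f\|^2\le20L^2|S| .
\end{equation}

\begin{definition}
A set $W$ disjoint from $S$ is an \emph{increment} of $S$ in either of the following cases:
\begin{itemize}
\item $W\in\Wc_0$;
\item $S\ne\emptyset$, $|W|\ge\eta|S|$, and $W$ is contained in a set $I=\{j:|(Gf)_j|\ge r\}$ with $f\in\Vc(S)$, $r>0$ and $|W|\ge\sqrt p\,|I|$.
\end{itemize}
A set is \emph{structured} if it is empty or can be built from the empty set by adding increments one after another.
\end{definition}

For a fixed $f$, the sets $I$ are nested. So $S$ has at most $e^{10L^2\ell/\eta}(e/\sqrt p)^\ell$ increments of the second kind with $\ell$ elements. For large $C_0$, the sum of $p^{|W|}$ over all increments of $S$ is therefore at most $\frac12$. The first increment always comes from $\Wc_0$, and so
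\begin{equation}
\label{eq:kraft}
\sum_{S\ne\emptyset\ \mathrm{structured}}p^{|S|}\le2N^{-K-3}.
\end{equation}

Call $z\in\{\pm1\}^N$ \emph{typical} if $\gamma(z)\ge\epsilon$, and if $|f^T\xi(z)|\le\eta|S|$ for every structured $S$ and every $f\in\Vc(S)$.

\begin{lemma}
\label{lem:typical}
The vectors that are not typical have $\pi$-measure at most $N^{-2}$, except with probability $2N^{-K-1}+N^2\Pb(\gamma(x^*)<\epsilon)$.
\end{lemma}

\begin{proof}
For $f\in\Vc(S)$, the variable $f^T\xi(x^*)$ is a centered Gaussian with variance at most $20L^3|S|/\beta$. By \eqref{eq:V}, the condition for a given nonempty $S$ fails at $x^*$ with probability at most $2e^{10L^2|S|}p^{2|S|}\le p^{|S|}$. By \eqref{eq:kraft}, $x^*$ is not typical with probability at most $2N^{-K-3}+\Pb(\gamma(x^*)<\epsilon)$. Since $\pi$ is the distribution of $x^*$ given $y$, this also bounds the expected $\pi$-measure of the vectors that are not typical. Markov's inequality finishes the proof.
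\end{proof}

The next lemma shows that a set containing no increment of $S$ responds only weakly to $S$. Let
\begin{equation*}
\psi_R(b)=\log\Eb_{\rho_{R,0}}e^{b^Tu}.
\end{equation*}
This function is convex, even and nonnegative. Its gradient and Hessian at $b$ are the mean and covariance of $\rho_{R,b}$.

\begin{lemma}
\label{lem:response}
Suppose that $R$ is disjoint from $S$ and contains no increment of $S$. Then every $f\in\Vc(S)$ satisfies
\begin{align}
|R\cap\Gamma(f)|&\le2\eta|S|,\label{eq:few}\\
\psi_R\big(2\beta(Gf)_R\big)&\le O_L(\sqrt\eta)\,\beta|S|.\label{eq:response}
\end{align}
\end{lemma}

\begin{proof}
If $S=\emptyset$, then $f=0$ and there is nothing to prove. Otherwise let $g=Gf$ and $I_r=\{j:|g_j|\ge r\}$. Since $R\cap I_r$ is not an increment, $|R\cap I_r|\le\eta|S|+\sqrt p\,|I_r|$. Put $r^2=\theta/(\beta k)$ and integrate over $\theta\in(0,1)$. This gives
\begin{align*}
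\sum_{j\in R}\min(\beta kg_j^2,1)&\le\eta|S|+\sqrt p\,\beta k\|g\|^2\\
&\le(\eta+20L^4p^{1/4})|S|\le2\eta|S| .
\end{align*}
As $\beta k\ge4$, this proves \eqref{eq:few}. It also shows that $R_1=\{j\in R:\beta kg_j^2\ge1\}$ has at most $2\eta|S|$ elements.

The set $R$ contains no member of $\Wc_0$, so \eqref{eq:good} gives $\psi_R(b)\le k\|b\|^2$. Since $\psi_R$ is $1$-Lipschitz in the $\ell_1$ norm,
\begin{align*}
\psi_R(2\beta g_R)&\le2\beta\|g_{R_1}\|_1+4\beta^2k\|g_{R\setminus R_1}\|^2\\
&\le2\beta\sqrt{2\eta|S|}\,\|g\|+8\beta\eta|S| .
\end{align*}
Now \eqref{eq:response} follows from $\|g\|^2\le20L^4|S|$.
\end{proof}

\subsection{Two Samples across a Bottleneck}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:high} covers $\beta\ge C_1\log N$. For smaller $\beta$, fix a realization for which \eqref{eq:crude} and the conclusion of Lemma \ref{lem:typical} hold. The remaining realizations have total probability within the bound of the theorem. Put $\phi=N^{-C_2-2}$. By \eqref{eq:cheeger}, it is enough to derive a contradiction from the existence of a set $\Ac$ with
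\begin{equation*}
\pi(\Ac)\le\tfrac12,\qquad \Ec_\pi(1_\Ac)<\phi\,\pi(\Ac).
\end{equation*}

\emph{Step 1: splitting the disagreement set.}
Draw $x$ and $x'$ independently from $\pi$. Let $u=(x-x')/2$, and let $D$ be the support of $u$. Then draw a structured set $S$ with probability
\begin{equation*}
q(S\mid D)\propto e^{-\eta\beta|S\triangle D|},
\end{equation*}
where $\triangle$ is the symmetric difference. Enlarge $S$ by adding increments contained in $D$ until none is left, following a fixed rule that depends only on $(S,D)$. The result $S^+$ is structured. Partition $D$ into
\begin{equation*}
T=D\cap S,\qquad Q=S^+\setminus S,\qquad R=D\setminus S^+ .
\end{equation*}
The set $R$ contains no increment of $S^+$. So Lemma \ref{lem:response} applies to $(S^+,R)$, and \eqref{eq:good} applies to $R$.

Let $\Pi$ be the joint distribution of $(x,x',S)$. Let $\mu$ be $\Pi$ conditioned on the event
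\begin{equation*}
\Cc=\{x\in\Ac,\ x'\notin\Ac\},
\end{equation*}
and put $\sigma=\Eb_\mu|S^+|$. Note that $\Pi(\Cc)\ge\pi(\Ac)/2$.

\emph{Step 2: exchanging symbols.}
Let $\Fc=(x+x',S,u_{T\cup Q})$, which determines $D$, $T$, $Q$ and $R$. For fixed $x+x'$, the product $\pi(x)\pi(x')$ is proportional to $e^{-\beta u^TGu}$. Hence, under $\Pi$, the distribution of $u_R$ given $\Fc$ is
\begin{equation*}
\rho=\rho_{R,b},\qquad b=-2\beta(Gu_{T\cup Q})_R .
\end{equation*}
Under $\mu$ it is $\rho(\cdot\mid\Cc)$, whose total variation distance from $\rho$ is $1-\rho(\Cc)$.

Flipping $u_j$ moves $x$ along an edge $e$ in direction $j$, and moves $x'$ along an edge $e'$ in the same direction. Each such pair $(e,e')$ corresponds to exactly one exchange. After summing over $S$, the weight of this exchange in $\Eb_\Pi\Ec_\rho$ is at most
\begin{equation*}
\min\{\pi(x)\pi(x'),\pi(x^j)\pi(x'^j)\}\le\pi(e')\min_{z\in e}\pi(z),
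\end{equation*}
where $\pi(e')$ is the total mass of the two endpoints. The same bound holds with $e$ and $e'$ interchanged. The exchange changes $1_\Cc$ only if $e$ or $e'$ joins $\Ac$ to its complement. The edges in one direction have total mass one, so
\begin{equation*}
\Eb_\Pi\Ec_\rho(1_\Cc)\le2\Ec_\pi(1_\Ac)\le4\phi\,\Pi(\Cc).
\end{equation*}
By \eqref{eq:good},
\begin{equation}
\label{eq:tv}
\Eb_\mu[1-\rho(\Cc)]=\frac{\Eb_\Pi\Var_\rho(1_\Cc)}{\Pi(\Cc)}\le4N^{-2}.
\end{equation}

If $S^+=\emptyset$, then $R=D$ and $b=0$. The map $u\mapsto-u$ then preserves $\rho$ and interchanges $x$ and $x'$, so $\rho(\Cc)\le\frac12$. By \eqref{eq:tv}, $\mu(S^+=\emptyset)\le8N^{-2}$. In particular, $\sigma\ge\frac12$. From now on, we absorb terms that vanish as $N\to\infty$ into $\eta\sigma$.

\emph{Step 3: the sizes of $T$ and $Q$.}
Given $D$, let $d_*$ be the minimum of $|S'\triangle D|$ over structured sets $S'$. Then
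\begin{equation*}
\eta\beta(|S\triangle D|-d_*)\le-\log q(S\mid D).
\end{equation*}
By \eqref{eq:kraft} and the nonnegativity of relative entropy, the entropy of $q(\cdot\mid D)$ is at most $a\beta\,\Eb_q|S|+2N^{-K-3}$. Since $a\le\eta^2$, we obtain
\begin{equation*}
\Eb_\mu\big[|S\triangle D|-d_*\big]\le2\eta\sigma .
\end{equation*}
The choice $S'=S^+$ gives $|S\triangle D|-d_*\ge|Q|$. The choice $S'=\emptyset$ gives $|S\triangle D|-d_*\ge|S|-2|T|$. As $|S^+|=|S|+|Q|$, it follows that
\begin{equation}
\label{eq:sizes}
\Eb_\mu|Q|\le2\eta\sigma,\qquad \Eb_\mu|T|\ge\sigma/3 .
\end{equation}

\emph{Step 4: downhill moves are rare.}
Let $\hat S=S\cup\Gamma(u_S)$, and note that $u_S=u_T$. Whether $j\in\hat S$ does not depend on $x_j$: either $j\in S$, or flipping $x_j$ leaves $u_S$ unchanged. Also, flipping $x_j$ changes $q(S\mid D)$ by a factor of at most $e^{2\eta\beta}$. If $x$ and $x^j$ both lie in $\Ac$, then \eqref{eq:flip} gives
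\begin{equation*}
\mu(x,x',S)\le e^{2\beta(s_j(x)+\eta)}\mu(x^j,x',S).
\end{equation*}

Consider the expectation of $\sum_{j\in\hat S}(-s_j(x)-\eta)_+$ under $\mu$. By the last inequality and $te^{-2\beta t}\le1/\beta$, the terms with $x^j\in\Ac$ contribute at most $\Eb_\mu|\hat S|/\beta$. A nonzero term with $x^j\notin\Ac$ has $\pi(x)<\pi(x^j)$ and is at most $N$. These terms contribute at most $N\Ec_\pi(1_\Ac)/\pi(\Ac)\le N\phi$. Since $|\hat S|\le5L^2|S|$ and $1/\beta\le\eta$,
\begin{equation}
\label{eq:rare}
\Eb_\mu\sum_{j\in\hat S}s_j(x)_-\le O_L(\eta)\,\sigma .
\end{equation}

\emph{Step 5: the margin forces downhill moves.}
Let $\tilde x=x'+2u_T$, which is $x'$ with the symbols in $T$ flipped. Put
\begin{equation*}
s_j^0=s_j^{x'}(\tilde x)=G_{jj}-2\tilde x_j(Gu_T)_j .
\end{equation*}
Then $(s_j^0)_-\le2|(Gu_T)_j|$, and $(s_j^0)_-=0$ outside $\Gamma(u_T)$. Define
\begin{equation*}
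U=\{j\notin Q\cup R:s_j^0<0\},\qquad w=x_U .
\end{equation*}
Outside $Q\cup R$ we have $\tilde x=x$, and these symbols are determined by $\Fc$. Hence $w$ is determined by $\Fc$. Moreover $U\subseteq\hat S$, and the vectors $u_T$, $w$ and $w+u_{T\cup Q}$ all belong to $\Vc(S^+)$.

Suppose that $x'$ is typical. Then $\sum_j(s_j^0)_-\ge\epsilon|T|$. By \eqref{eq:few} and Cauchy--Schwarz, the indices in $Q\cup R$ contribute at most
\begin{equation*}
2L\sqrt{|T|\,(|Q|+2\eta|S^+|)}
\end{equation*}
to this sum. For the other indices, \eqref{eq:flip} gives
\begin{align*}
\sum_{j\in U}(s_j^0)_-={}&-\sum_{j\in U}s_j(x)+w^T\xi(x')\\
&-2w^TGu_Q-2w^TGu_R .
\end{align*}
Here $|w^T\xi(x')|\le\eta|S^+|$ and $|w^TGu_Q|\le2L^2\sqrt{|T||Q|}$. Therefore
\begin{align}
\epsilon|T|\le{}&\sum_{j\in\hat S}s_j(x)_--2w^TGu_R\nonumber\\
&+O_L\Big(\sqrt\eta\,|S^+|+\sqrt{|Q||S^+|}\Big).\label{eq:key}
\end{align}
If $x'$ is not typical, then \eqref{eq:key} holds with an extra $O_L(N)$ on the right. This has $\mu$-probability at most $2N^{-2}$, because $\pi(\Ac)\le\frac12$.

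It remains to bound the term with $u_R$. Let $c=-2\beta(Gw)_R$, which is determined by $\Fc$. Since $\psi_R$ is convex, even and nonnegative, \eqref{eq:response} with $f=w+u_{T\cup Q}$ gives
\begin{align*}
\Eb_\rho[c^Tu_R]&\le\psi_R(b+c)-\psi_R(b)\\
&\le\psi_R(b+c)\le O_L(\sqrt\eta)\,\beta|S^+| .
\end{align*}
As $|w^TGu_R|\le LN$, we can pass from $\rho$ to $\mu$ using \eqref{eq:tv}. We get
\begin{equation}
\label{eq:cross}
\Eb_\mu[-2w^TGu_R]\le O_L(\sqrt\eta)\,\sigma .
\end{equation}

Now take expectations in \eqref{eq:key}. By \eqref{eq:sizes}, \eqref{eq:rare}, \eqref{eq:cross} and Cauchy--Schwarz,
\begin{equation*}
\epsilon\sigma/3\le O_L(\sqrt\eta)\,\sigma .
\end{equation*}
Since $\sigma>0$, this is false when $\eta$ is small enough in terms of $\epsilon$ and $L$.
\end{proof}

\section{The Absence of Local Minima}
\label{sec:absence}

For two unit columns and transmitted vector $(-1,-1)$, it is shown in \cite{XDH} that a noiseless local minimum appears when $G_{12}<-\frac12$. At the boundary, the smallest eigenvalue of $G$ equals $\frac12$. The same constant gives a criterion in every dimension. Below, ``with high probability'' means with probability at least $1-O(N^{-K})$ for any fixed $K$, on which the exponent $C$ may depend.

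\begin{theorem}
\label{thm:spectral}
Suppose that $H$ has unit columns and
\begin{equation*}
(\tfrac12+\epsilon)I\preceq G\preceq LI .
\end{equation*}
Under (a) or (b) of Theorem \ref{thm:main}, $\tmix\le N^C$ with high probability, where $C$ does not depend on the SNR.
\end{theorem}

\begin{proof}
Let $x\ne z$, and let $T$ be the support of $u=(x-z)/2$. Then
\begin{equation}
\label{eq:quad}
\sum_js_j^z(x)_-\ge-\sum_{j\in T}s_j^z(x)=2u^TGu-\sum_{j\in T}G_{jj}.
\end{equation}
This is at least $2\epsilon|T|$. So $\gamma(z)\ge\epsilon$ for every $z$, and Theorem \ref{thm:main} applies.
\end{proof}

For incoherent channels near the orthogonal case, no restriction on the SNR is left.

\begin{corollary}
There is an absolute constant $c_0>0$ such that the following holds. If $H$ is incoherent, has unit columns and satisfies $\|G-I\|\le c_0$, then for every $\SNR>0$ we have $\tmix\le N^C$ with high probability. The exponent $C$ does not depend on the SNR.
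\end{corollary}

\begin{proof}
Let $C_0=C_0(\frac14,2)$ and $c_0=\min\{\frac14,\frac1{8C_0}\}$. Theorem \ref{thm:spectral} covers $\beta\ge C_0$. For $\beta<C_0$, apply Lemma \ref{lem:block} to $\pi$ itself, with $\beta/2$ in place of $\beta$, $B=I$ and $k=1$. This gives a constant $\phi$ in \eqref{eq:cheeger}, and the claim follows on the event \eqref{eq:crude}.
\end{proof}

The margin condition is weaker than the eigenvalue condition. A large Gaussian channel needs $M>11.6N$ to satisfy the latter. The former holds already at the load found by Sun \cite{Sun} for local search.

\begin{corollary}
\label{cor:gauss}
Let $H$ have i.i.d.\ $\Nc(0,1/M)$ entries, with $M\ge7.2N$. For every SNR above an absolute constant, $\tmix\le N^C$ with high probability over $H$ and $y$. The exponent $C$ does not depend on the SNR.
\end{corollary}

\begin{proof}
For fixed $u\ne0$, the ratio $u^TGu/\|u\|^2$ is distributed as $\chi^2_M/M$. It is below $t<1$ with probability at most $e^{-\frac M2(t-1-\log t)}$. Given $x^*$, there are fewer than $2^N$ nonzero vectors $u=(x-x^*)/2$, and $3.6(\log2-\frac12)>\log2$. So for some absolute $\epsilon\in(0,\frac12)$, with probability $1-e^{-\Omega(N)}$, all of them satisfy $u^TGu\ge(\frac12+\epsilon)\|u\|^2$.

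With probability $1-e^{-\Omega(N)}$, we also have $\|G\|\le4$ and $|G_{jj}-1|\le\epsilon$ for all $j$ \cite{Ver}. Then \eqref{eq:quad} gives $\gamma(x^*)\ge\epsilon$. The matrix $H$ is incoherent with high probability. Now apply Theorem \ref{thm:main} to $(\sqrt2H,\beta/2)$, which defines the same chain, and average over $H$.
\end{proof}

\section{Mixing Time with Local Minima}
\label{sec:slow}

If the noiseless problem has a local minimum in the sense of \cite{XDH}, the bottleneck bound proved there shows that $\tmix$ is unbounded as the SNR grows. So the margin hypothesis cannot be dropped from Theorem \ref{thm:main}. We now show that just below the threshold of Theorem \ref{thm:spectral}, the mixing time can be exponential in $N$ even at constant SNR.

\begin{theorem}
\label{thm:slow}
For every $\lambda\in(0,\frac12)$, there are constants $L,C',c'>0$ such that the following holds for all large $N$. There is an incoherent $N\times N$ matrix $H$, with unit columns and $\lambda I\preceq G\preceq LI$, such that for every $\SNR\ge C'$,
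\begin{equation*}
\Pb\big(\tmix\ge e^{c'N\cdot\SNR}\big)\ge1-e^{-c'N}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\theta=1-2\lambda$, and let $\delta>0$ be small in terms of $\theta$. Put $m=\lceil\delta N\rceil$ and $r=\lfloor\delta^2N\rfloor$. Let $Z$ be an $m\times N$ matrix with independent uniform entries $\pm1/\sqrt m$. With probability tending to one, the following three properties hold:
\begin{itemize}
\item $\|Z\|^2\le L$, where $L$ is an absolute constant times $1/\delta$;
\item the off-diagonal entries of $Z^TZ$ have magnitude at most $N^{-1/3}$;
\item $\|Zu\|^2\ge(1-\theta/4)r$ for all $u\in\{0,\pm1\}^N$ with $r$ nonzero entries.
\end{itemize}
The first two are standard \cite{Ver}. For the third, there are $e^{O(\delta^2\log(1/\delta))N}$ vectors, and each fails with probability $e^{-\Omega(\theta^2\delta N)}$. Fix such a $Z$, and set
\begin{equation*}
G=\lambda I+(1-\lambda)Z^TZ,\qquad H=G^{1/2}.
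\end{equation*}

The points $Z^TZz$ lie in a ball of radius $L\sqrt N$ in a subspace of dimension at most $m$. Partition this ball into at most $(1+4L/\delta^2)^m\le2^{0.1N}$ cells of diameter at most $\delta^2\sqrt N$. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ points. So, except with probability $2^{-0.08N}$, some $\hat x$ with $d(\hat x,x^*)>N/4$ is mapped to the same cell as $x^*$. For large $C'$, we also have $\|\xi(x^*)\|\le2\sqrt{LN/\beta}\le\delta^2\sqrt N$ with probability $1-e^{-\Omega(N)}$.

On these events, for both $z=x^*$ and $z=\hat x$, \eqref{eq:flip} gives
\begin{equation*}
\|\xi(z)+\lambda(z-x^*)\|\le2\delta^2\sqrt N .
\end{equation*}
If $x=z-2u$ is at distance $r$ from $z$, then
\begin{align*}
\log\frac{\pi(z)}{\pi(x)}&=2\beta\big(u^TGu+u^T\xi(z)\big)\\
&\ge2\beta\big((1-\tfrac\theta4)r-2\lambda r-2\delta^2\sqrt{Nr}\big)\ge\beta\theta r .
\end{align*}
The Hamming balls of radius $r$ around $x^*$ and $\hat x$ are disjoint, so one of them has measure at most $\frac12$. The chain can leave that ball only from its outer sphere. Its bottleneck ratio is therefore at most $2^Ne^{-\beta\theta r}$, and $\tmix\ge\frac142^{-N}e^{\beta\theta r}$ \cite{LPW}. Taking $C'$ large completes the proof.
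\end{proof}

\section{Choice of Temperature in High SNR}
\label{sec:temp}

When local minima are present, \cite{XDH} concludes that $\alpha^2$ should grow in proportion to the SNR. The price is that the chain no longer samples the posterior. For the channels covered by Theorem \ref{thm:main}, the temperature can stay at the noise level, and the sampler then gives nearly optimal hard and soft decisions.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, suppose that $\Pb(\gamma(x^*)<\epsilon)\le N^{-K-2}$. Run $N^{2K+1}$ independent Gibbs samplers for $N\lceil N^C\rceil$ steps each, from arbitrary starting points. The final state with the smallest objective has block error probability within $O(N^{-K})$ of that of ML detection. With probability $1-O(N^{-K})$, the average of the final states is within $N^{-K}$ of $\Eb[x^*\mid y]$ in every coordinate.
\end{corollary}

\begin{proof}
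Except with probability $2N^{-K}$ over $y$, each final state is within total variation distance $2^{-N}$ of $\pi$. We may therefore treat the final states as exact samples. Given $y$, a decision $x$ is correct with probability $\pi(x)$. If $\max_x\pi(x)\ge N^{-K}$, then a maximizer is among the samples with probability at least $1-e^{-N}$. Otherwise, ML detection is itself correct with conditional probability less than $N^{-K}$. This proves the first claim. The second follows from Hoeffding's inequality and a union bound.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For channels satisfying \eqref{eq:bounded}, a constant margin against noiseless local minima, valid for nearly all inputs, makes the Gibbs sampler mix in polynomial time with high probability. The bound is uniform over $\SNR\ge C_0\log\log N$, and over $\SNR\ge C_0$ for incoherent channels. For unit columns, $\frac12$ is the exact threshold for a guarantee of this kind in terms of the smallest Gram eigenvalue.

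Several cases remain outside our results. We do not know whether the factor $\log\log N$ can be removed for coherent channels, and we have not optimized the exponent $C$. We do not treat margins that tend to zero with $N$. The square i.i.d.\ Gaussian channel, for which the simulations of \cite{XDH} show many local minima, is not covered by Corollary \ref{cor:gauss}.

\begin{thebibliography}{19}

\bibitem{FZS}
B.~Farhang-Boroujeny, H.~Zhu, and Z.~Shi, ``Markov chain Monte Carlo algorithms for CDMA and MIMO communication systems,'' \emph{IEEE Trans. Signal Process.}, vol.~54, no.~5, pp. 1896--1909, 2006.

\bibitem{XDH}
W.~Xu, A.~G. Dimakis, and B.~Hassibi, ``On the mixing time of Markov chain Monte Carlo for integer least-square problems,'' arXiv:1203.2213, 2012.

\bibitem{HHDAX}
B.~Hassibi, M.~Hansen, A.~G. Dimakis, H.~A.~J. Alshamary, and W.~Xu, ``Optimized Markov chain Monte Carlo for signal detection in MIMO systems: An analysis of the stationary distribution and mixing time,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.

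\bibitem{BB}
R.~Bauerschmidt and T.~Bodineau, ``A very simple proof of the LSI for high temperature spin systems,'' \emph{J. Funct. Anal.}, vol.~276, 2019.

\bibitem{EKZ}
R.~Eldan, F.~Koehler, and O.~Zeitouni, ``A spectral condition for spectral gap: Fast mixing in high-temperature Ising models,'' \emph{Probab. Theory Related Fields}, vol.~182, 2022.

\bibitem{EEGP}
A.~El~Alaoui, R.~Eldan, R.~Gheissari, and A.~Piana, ``Fast relaxation of the random field Ising dynamics,'' arXiv:2311.06171, 2023.

\bibitem{BER}
A.~S. Bandeira, A.~El~Alaoui, and A.~R\"odder, ``Mixing of Glauber dynamics on high overlap Gibbs measures,'' arXiv:2607.06813, 2026.

\bibitem{PS}
V.~Paliy and Y.~Sohn, ``Rapid mixing within a phase for Ising models,'' arXiv:2610.23777, 2026.

\bibitem{Sun}
Y.~Sun, ``A family of likelihood ascent search multiuser detectors: Approach to single-user performance via quasi-large random sequence CDMA,'' arXiv:0711.3867, 2007.

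\bibitem{Pap}
D.~Papailiopoulos, ``Polynomial-time MIMO detection at the maximum-likelihood threshold,'' arXiv:2609.19405, 2026.

\bibitem{Leb}
J.~L. Lebowitz, ``GHS and other inequalities,'' \emph{Comm. Math. Phys.}, vol.~35, 1974.

\bibitem{GS}
A.~Galanis and D.~\v{S}tefankovi\v{c}, ``Low-temperature sampling via equilibrium disagreements,'' arXiv:2611.08416, 2026.

\bibitem{LMRRW}
K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu, ``Locally stationary distributions: A framework for analyzing slow-mixing Markov chains,'' arXiv:2405.20849, 2024.

\bibitem{LPW}
D.~Levin, Y.~Peres, and E.~Wilmer, \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2008.

\bibitem{BL}
H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.

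\bibitem{BT}
J.~Bourgain and L.~Tzafriri, ``On a problem of Kadison and Singer,'' \emph{J. Reine Angew. Math.}, vol.~420, pp. 1--43, 1991.

\bibitem{Tropp}
J.~A. Tropp, ``The random paving property for uniformly bounded matrices,'' \emph{Studia Math.}, vol.~185, 2008; arXiv:math/0612070.

\bibitem{Pham}
H.~T. Pham, ``A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration,'' arXiv:2412.03540; preliminary version in \emph{Proc. STOC}, 2025.

\bibitem{Ver}
R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
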